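\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of the Capacity Formula for the Energy Harvesting
AWGN Channel with an Unlimited Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An energy harvesting transmitter can at no time have spent more energy
than it has received. Ozel and Ulukus showed that, with an unlimited
battery and i.i.d.\ energy arrivals of finite mean $P$, the additive white
Gaussian noise (AWGN) channel with unit noise variance still has capacity
$\frac12\log(1+P)$. We give a short proof of this theorem under the same
assumptions. Our {\it prepay-and-transmit} scheme sends one silent block
and then a fixed number of codewords from an ordinary power-constrained
code. Its analysis uses the statement of Shannon's coding theorem, the weak
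law of large numbers and a union bound. We also give an independent second
scheme, {\it rotate-and-transmit}, which uses the cycle lemma and the
strong law, sends a single codeword, and lets the silent period tend to
infinity arbitrarily slowly.
\end{abstract}

\section{Introduction}

This paper concerns a single link whose transmitter runs on energy
collected from its surroundings. The energy comes in random amounts, and
what is not used at once is kept in a battery of unlimited size. A
classical power constraint is one inequality on the total energy of a
codeword. Here a codeword of length $n$ must obey $n$ inequalities, one
for each of its prefixes, and their right-hand sides are random. Ozel and
Ulukus \cite{OU10,OU12} proved that, on the AWGN channel with i.i.d.\
arrivals, the capacity is nevertheless the classical one, with the mean
arrival in the role of the power.

The difficulty is in achievability. Shannon's theorem does not say
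{\it when} a codeword spends its energy; all of it could go into the first
symbol. The earlier proofs known to us therefore return to the random
Gaussian codebook, whose spending can be followed symbol by symbol, and
control the entire trajectory of the battery. We show that neither step is
needed.

First, we split the transmission into $L+1$ equal blocks and keep $L$
fixed as the blocks grow. The first block is silent, and each of the others
carries an ordinary codeword. If a codeword is paid for before it begins,
the order in which it spends its energy is irrelevant. The $n$ constraints
then follow from $L$ inequalities that involve the arrivals alone, and the
weak law of large numbers handles each of them. The price is a factor
$L/(L+1)$ in rate. This {\it prepay-and-transmit} scheme, together with the
usual converse, is our proof.

Second, we show that a cyclic shift removes all early overspending from an
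ordinary code of length $m$, at a cost of at most $\log m$ bits. This gives
another short proof, by a scheme that we call {\it rotate-and-transmit}.
The first proof does not depend on it.

\subsection{Relevant Literature}

The capacity formula and the idea of an initial silent period are due to
Ozel and Ulukus \cite{OU10,OU12}. Their save-and-transmit argument in
\cite{OU10} uses Gaussian codewords of variance $P$ and appeals to strong
laws of Marcinkiewicz--Zygmund type. Their best-effort-transmit argument
shows that only finitely many symbols are dropped and that typicality
decoding survives this. Rajesh, Sharma and Viswanath \cite{RSV} obtained
the formula independently, for stationary ergodic arrivals, through
asymptotically mean stationary processes. For arrivals with a finite second
moment, finite blocklength proofs control the battery by concentration
bounds \cite{FTY}, by Kolmogorov's maximal inequality \cite{SS}, or by the
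escape probability of a Markov process \cite{FYY}.

The simplest earlier proof that we know is save-and-transmit with a
Gaussian codebook of variance slightly below $P$ (see \cite{OU12,FYY}). The
random walk of harvested minus spent energy then has positive drift, and
the strong law bounds its minimum. One adds the outage probability to the
random coding bound and selects a codebook that is good in both respects.
Our first proof has no such walk, no estimate that is uniform in time, and
no selection of a codebook. It takes any good ordinary code, with its
decoder, as it is.

The closest antecedent of our scheme is an informal picture in
\cite[Sec.~IV]{OU10}, in which each block lives on the harvest of the
preceding one. There the number of blocks grows with $n$ and the energy
spent in a block is random. We fix the number of blocks and put a hard cap,
below the mean harvest, on what each may spend. These changes turn the
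picture into a proof. The order of limits is the familiar one of block
Markov coding \cite{CEG}. Concatenation also appears in related models: Jog
and Anantharam \cite{JA} insert recharging intervals between blocks for a
finite battery with deterministic arrivals, and Fong, Tan and \"Ozg\"ur
\cite{FTO} use a separate save-and-transmit code in each interval on which
the arrivals are constant. Our second scheme rests on the cycle lemma of
Dvoretzky and Motzkin \cite{DM} (see also Spitzer \cite{Spitzer}), followed
by the pigeonhole step commonly used to extract a constant composition
subcode. These devices are standard; our contribution is their use to
shorten this proof.

\section{AWGN Channel with an Unlimited Battery}
\label{model}

The channel output at time $i$ is $Y_i=X_i+N_i$, where $X_i$ is real and
the $N_i$ are i.i.d.\ $\mathcal{N}(0,1)$. The energy arrivals $E_i\ge0$
are i.i.d.\ with mean $P<\infty$; no other moment is assumed. The message
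$W$ is uniform on a set of size $M$. The message, the arrivals and the
noise are independent. The battery starts empty, so the input must satisfy
\begin{equation}
\label{causal}
\sum_{i=1}^k X_i^2\le A_k:=\sum_{i=1}^k E_i,\qquad k=1,\ldots,n.
\end{equation}

A code of length $n$ chooses $X_i$ as a function of $(W,E_1,\ldots,E_i)$ in
such a way that (\ref{causal}) always holds. Its decoder estimates $W$
from $Y^n$ alone, with error probability $P_e$. A rate $R$ is achievable
if there are codes with $\liminf_n\frac1n\log M\ge R$ and $P_e\to0$. The
capacity $C$ is the supremum of the achievable rates. Logarithms are to
base $2$.

Our schemes assign to each message a fixed word $x^n$. An {\it outage}
occurs if this word violates (\ref{causal}). To obtain a code in the above
sense, replace by $0$ any symbol that the battery cannot pay for. When
there is no outage, $x^n$ is sent unchanged. As in \cite{OU10}, we count
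every outage as an error, so our bounds do not depend on what is sent in
that case.

\section{The Capacity}
\label{capacity}

We begin with the standard upper bound. Let $P_n=\EE[A_n]/n$, which equals
$P$ for i.i.d.\ arrivals. The case $k=n$ of (\ref{causal}) gives
$\EE\|X^n\|^2\le nP_n$. Since $N^n$ is independent of $(W,X^n)$, we have
$\EE\|Y^n\|^2\le n(1+P_n)$. Fano's inequality, data processing and the
maximum entropy property of the Gaussian law \cite{CT} yield
\begin{align}
(1-P_e)\log M-1&\le I(X^n;Y^n)=h(Y^n)-h(N^n)\nonumber\\
&\le\frac n2\log(1+P_n).\label{fano}
\end{align}
Hence $C\le\frac12\log(1+P)$ whenever $P_n\to P$. This bound holds even if
the encoder knows all the arrivals in advance.

The result to be proved is \cite[Theorem~1]{OU10}. The last two sentences
of the following statement spell out its assertion that the capacity does
not depend on the realization of the arrivals.

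\begin{theorem}[Ozel and Ulukus]
\label{main}
With an unlimited battery and i.i.d.\ nonnegative arrivals of finite mean
$P$,
\begin{equation}
C=\frac12\log(1+P).
\end{equation}
The same formula holds when the arrivals are any fixed nonnegative sequence
with $A_n/n\to P$, and thus for almost every realization of the i.i.d.\
process. For each rate below $C$, a single sequence of codebooks and
decoders, depending on the arrivals only through $P$, works in all these
cases.
\end{theorem}

The upper bound (\ref{fano}) covers both kinds of arrivals and settles
$P=0$, so let $P>0$. For achievability, the only property of the arrivals
that we need is
\begin{equation}
\label{weak}
\lim_{k\to\infty}\Pr\{A_k<kQ\}=0\qquad\text{for every }Q<P.
\end{equation}
For i.i.d.\ arrivals this follows from the weak law of large numbers. For a
fixed sequence with $A_n/n\to P$ it is immediate. (The strong law is needed
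only for the words ``almost every'' in the theorem.)

The other ingredient is the classical coding theorem, which involves
neither a battery nor prefix constraints.

\medskip
\noindent{\it Shannon's theorem} (\cite{Shannon},
\cite[Theorem~9.1.1]{CT}). Let $Q>0$ and $0<R<\frac12\log(1+Q)$. For all
large $m$, the AWGN channel with unit noise variance has a code of length
$m$ with at least $2^{mR}$ codewords $c(w)$, each satisfying
$\|c(w)\|^2\le mQ$, whose maximal error probability $\lambda_m$ tends to
$0$ as $m\to\infty$.

\section{The Prepay-and-Transmit Scheme}
\label{prepay}

Fix $0<Q<P$, a rate $0<R<\frac12\log(1+Q)$ and an integer $L\ge1$. Given
$n$, put $m=\lfloor n/(L+1)\rfloor$ and take the code of length $m$ from
Shannon's theorem. A message is an $L$-tuple $(w_1,\ldots,w_L)$ of messages
of that code. Its word $x^n$ is
\begin{equation}
\big(\underbrace{0,\ldots,0}_{m},\;c(w_1),\;c(w_2),\;\ldots,\;c(w_L)\big),
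\end{equation}
padded with zeros to length $n$. The receiver decodes each of the $L$
codewords separately, with the decoder of that code.

Suppose that $A_{jm}\ge jmQ$ for $j=1,\ldots,L$. If time $k$ falls within
the $j$th codeword, then $k>jm$ and only $j$ codewords have been started,
so
\begin{equation}
\label{key}
\sum_{i=1}^k x_i^2\le jmQ\le A_{jm}\le A_k.
\end{equation}
The zeros at either end cost nothing. Hence there is no outage, and an
error can occur only if the noise defeats one of the $L$ ordinary decoders.
By the union bound, every message has error probability at most
\begin{equation}
\label{error}
L\lambda_m+\sum_{j=1}^L\Pr\{A_{jm}<jmQ\}.
\end{equation}
Since $L$ is fixed, (\ref{weak}) shows that this tends to $0$ as
$n\to\infty$. There are at least $2^{LmR}$ messages, so the rate
$\frac{L}{L+1}R$ is achievable. The supremum of these rates over $L$, $R$
and $Q$ is $\frac12\log(1+P)$. The construction used no information about
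the arrivals other than $P$. This proves Theorem~\ref{main}.
\hfill$\blacksquare$

\medskip
\noindent{\it Remark 1 (other formulations).}
For i.i.d.\ arrivals, \cite{OU10} asks for one sequence of codes with rates
tending to $C$ and $P_e\to0$. For each $r\ge1$, choose $Q$, $R$ and
$L\ge r$ with $\frac{L}{L+1}R>C-1/r$. Choose $n_r$, strictly increasing in
$r$, so that for $n\ge n_r$ this scheme has rate above $C-1/r$ and error
probability below $1/r$. Using it for $n_r\le n<n_{r+1}$ gives such a
sequence, with a silent period of length $o(n)$. By (\ref{fano}), the
supremum of $\frac1nI(X^n;Y^n)$ over inputs satisfying (\ref{causal}),
which is how \cite{OU10} expresses the capacity, then also tends to
$\frac12\log(1+P)$.

\medskip
\noindent{\it Remark 2 (both ingredients are necessary).}
Theorem~\ref{main} with $E_i\equiv Q$ implies Shannon's theorem, after the
worse half of the codewords is discarded. Every proof must therefore cite
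that theorem or establish it again. Likewise, (\ref{weak}) holds for any
arrival process, independent of the message and the noise, for which all
rates below $\frac12\log(1+P)$ are achievable. Indeed, let $0<Q<P$ and
$p_n=\Pr\{A_n<nQ\}$. If $p_n>0$, applying (\ref{fano}) conditionally on
this event gives
\[
\Big(1-\frac{P_e}{p_n}\Big)\log M-1\le\frac n2\log(1+Q).
\]
At an achievable rate above $\frac12\log(1+Q)$, this forces
$p_n=O(P_e)\to0$. Thus the proof uses no property of the arrivals beyond
what its conclusion implies.

\section{The Rotate-and-Transmit Scheme}
\label{rotate}

The preceding scheme waits until it can afford a whole codeword. We now
show that this wait can be avoided, again starting from an arbitrary
ordinary code. The following statement does not involve the arrivals.

\begin{theorem}
\label{cycle}
Suppose that an AWGN code of length $m$ has $M$ codewords, each of energy
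at most $mQ$, and maximal error probability $\lambda$. Then there is a code
of length $m$ with at least $M/m$ codewords and maximal error probability
at most $\lambda$, in which every codeword $c$ satisfies
\begin{equation}
\label{prefix}
\sum_{i=1}^k c_i^2\le kQ,\qquad k=1,\ldots,m.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Extend a codeword $c$ of the given code periodically, and let
$T_k=\sum_{i=1}^k(c_i^2-Q)$, with $T_0=0$. Since $T_{k+m}=T_k+T_m\le T_k$,
the sequence $(T_k)_{k\ge0}$ attains its maximum at some
$s\in\{0,\ldots,m-1\}$. For every $k\ge1$,
\[
\sum_{i=1}^k c_{s+i}^2-kQ=T_{s+k}-T_s\le0,
\]
so the cyclic shift of $c$ by $s$ satisfies (\ref{prefix}). Some value of
$s$ works for at least $M/m$ codewords. Keep these and shift them all by
$s$. The receiver undoes the shift and applies the old decoder, answering
arbitrarily if it returns a discarded message. A cyclic shift preserves the
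law of the noise, so each retained message has error probability at most
$\lambda$.
\end{IEEEproof}

Now let the arrivals be i.i.d.\ with finite mean $P>0$, and fix $Q$ and $R$
as in Section~\ref{prepay}. Let $d=d(n)$ be any integers with $d\to\infty$
and $d/n\to0$. Apply Theorem~\ref{cycle} to Shannon's code of length
$m=n-d$, and put $d$ zeros in front of each resulting codeword. The energy
spent by time $k$ is zero for $k\le d$ and at most $kQ$ afterwards. Every
message therefore has error probability at most
\begin{equation}
\lambda_m+\Pr\{A_k<kQ\text{ for some }k>d\},
\end{equation}
which tends to $0$ because $A_k/k\to P>Q$ almost surely. The rate is at
least $(mR-\log m)/n$, which tends to $R$. This proves again that all rates
below $\frac12\log(1+P)$ are achievable.

\section{Conclusion}

We derived the capacity of the AWGN channel with an unlimited battery and
i.i.d.\ arrivals of finite mean from the classical coding theorem. Once
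each of a fixed number of codewords is paid for in advance, energy
causality reduces to the single chain of inequalities (\ref{key}), and the
weak law of large numbers finishes the proof. Alternatively, a cyclic shift
enforces all the prefix constraints (\ref{prefix}) at a logarithmic cost in
bits, and the strong law finishes the proof.

\begin{thebibliography}{99}

\bibitem{OU10}
O.~Ozel and S.~Ulukus, ``Information-theoretic analysis of an energy
harvesting communication system,'' arXiv:1009.5975, 2010.

\bibitem{OU12}
O.~Ozel and S.~Ulukus, ``Achieving AWGN capacity under stochastic energy
harvesting,'' {\it IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.

\bibitem{RSV}
R.~Rajesh, V.~Sharma, and P.~Viswanath, ``Capacity of Gaussian channels
with energy harvesting and processing cost,'' {\it IEEE Trans. Inf.
Theory}, vol.~60, no.~5, 2014. See also arXiv:1009.5158 and
arXiv:1212.3177.

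\bibitem{FTY}
S.~L. Fong, V.~Y.~F. Tan, and J.~Yang, ``Non-asymptotic achievable rates
for energy-harvesting channels using save-and-transmit,''
arXiv:1507.02444, 2015.

\bibitem{SS}
K.~G. Shenoy and V.~Sharma, ``Finite blocklength achievable rates for
energy harvesting AWGN channels with infinite buffer,'' arXiv:1601.06410,
2016.

\bibitem{FYY}
S.~L. Fong, J.~Yang, and A.~Yener, ``Non-asymptotic achievable rates for
Gaussian energy-harvesting channels: Save-and-transmit and best-effort,''
arXiv:1805.02829, 2018.

\bibitem{CEG}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,''
{\it IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp.~572--584, 1979.

\bibitem{JA}
V.~Jog and V.~Anantharam, ``A geometric analysis of the AWGN channel with a
$(\sigma,\rho)$-power constraint,'' arXiv:1504.05182, 2015.

\bibitem{FTO}
S.~L. Fong, V.~Y.~F. Tan, and A.~\"Ozg\"ur, ``On achievable rates of AWGN
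energy-harvesting channels with block energy arrival and non-vanishing
error probabilities,'' arXiv:1701.02088, 2017.

\bibitem{DM}
A.~Dvoretzky and Th.~Motzkin, ``A problem of arrangements,'' {\it Duke
Math. J.}, vol.~14, pp.~305--313, 1947.

\bibitem{Spitzer}
F.~Spitzer, ``A combinatorial lemma and its application to probability
theory,'' {\it Trans. Amer. Math. Soc.}, vol.~82, pp.~323--339, 1956.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, {\it Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{Shannon}
C.~E. Shannon, ``Communication in the presence of noise,'' {\it Proc. IRE},
vol.~37, no.~1, pp.~10--21, 1949.

\end{thebibliography}

\end{document}
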